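# No Topology Matches Partial Participation: Tight Gaps between Tuned Centralized and Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Centralized and decentralized federated learning (CFL and DFL) are usually compared through upper bounds on stability at one prescribed learning rate. From such bounds, Sun, Shen and Tao ranked partial participation first, full participation second, and sparse topologies last. Upper bounds cannot certify a ranking, and retuning might reverse it. We prove lower bounds that survive tuning. Consider smooth non-convex losses, $m$ clients with $S\le m$ samples each, and $N=mS$. We measure test error by the squared gradient norm of the population risk. We show that: 1) the worst-case error of optimally tuned FedAvg with $n$ clients per round has order exactly $1/(\min\{(N/n)^{2/3},N^{2/5}\}+\ln N)$; 2) on every undirected topology, tuned D-FedAvg has error $\Omega(1/(S^{2/3}+\ln N))$, which the complete graph attains; and 3) for fixed $S$, error $\varepsilon$ therefore takes $\Theta(\varepsilon^{-5/2})$ clients in CFL but $\exp(\Theta(1/\varepsilon))$ clients in DFL, whatever the topology.

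**Index Terms:** Lower bounds, generalization, partial participation, gossip, federated learning.

## I. Introduction

FedAvg [2] trains a model through a server that activates $n$ of the $m$ clients in each round. D-FedAvg [3] removes the server, so that all clients train and average with their neighbors in a graph. Sun, Shen and Tao [1] compared the two by uniform stability, with learning rate $\mu/\tau$ at iteration $\tau$. Their FedAvg bound grows with $n$, and their D-FedAvg bound is at best the FedAvg bound for $n=m$. They recommend a cohort of size $n^\star\approx m^{(1+\mu L)/(1+2\mu L)}$, where $L$ is the smoothness constant.

This comparison has two limitations. The larger of two upper bounds may simply be looser. Also, stability improves when an algorithm trains less, so a comparison at one learning rate does not identify the better learner. This leads to the question we study:

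*Once learning rates and training length are tuned, how much worse than the best cohort is the best topology?*

For non-convex losses, optimization can only be expected to make gradients small. We therefore measure the gradient of the *population* risk, which accounts for both underfitting and overfitting. Table I gives the answer.

**Table I. Worst-case test error after tuning.**

| Method | General $S\le m$ | Fixed $S$ |
|---|---|---|
| FedAvg, $n\le N^{2/5}$ | $\Theta(N^{-2/5})$ | $\Theta(m^{-2/5})$ |
| FedAvg, $n\ge N^{2/5}$ | $\Theta\big(1/((N/n)^{2/3}+\ln N)\big)$ | $\Theta\big(1/((m/n)^{2/3}+\ln m)\big)$ |
| D-FedAvg, any topology | $\Omega\big(1/(S^{2/3}+\ln N)\big)$ | $\Theta(1/\ln m)$ |

DFL faces the following dilemma. If its steps are large relative to the mixing speed of the graph, the clients disagree and their average is biased. If its steps are small, the data spread through the network before much progress is made. A saddle point can then amplify their faint trace into memorization, in logarithmic time. A small cohort avoids both problems, because it keeps exact consensus and consumes data slowly.

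Our contributions are as follows.

- We determine the tuned error of FedAvg for every cohort size, up to absolute constants. The largest optimal cohort has order $N^{2/5}$.
- We prove a lower bound for D-FedAvg that involves no spectral quantity. For fixed $S$ it is tight on every topology.
- We prove a dichotomy for gossip matrices: until most clients hear from one another, some bounded pattern of disagreement survives gossip. This lets one construction cover all graphs.

Section II reviews earlier work, Section III sets up the problem, and Section IV states the theorems. Section V concludes. Section VI and the Appendix contain the proofs.

## II. Related Work

**Centralized federated learning.** The analysis in [1] builds on the stability method of [4], whose tightness for SGD is studied in [5]. Charles et al. [6] observed that large cohorts can reduce test accuracy. Lei [7] proved $\mathbb E\|\nabla F\|=O(N^{-1/6})$ for SGD with replacement by counting the samples it touches. Our polynomial upper bound combines that idea with the descent argument of [8]. For $n=1$ it gives $N^{-1/5}$ in the same measure. In non-smooth convex optimization, full-batch methods need more iterations than SGD [9], and repeated passes can overfit quickly [10].

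**Decentralized federated learning.** The bounds of [1], [11], [12] deteriorate as the spectral gap closes. Graph-independent bounds were obtained in [13] for convex losses and in [14] also for non-convex ones. High-probability bounds appear in [15]. These are all upper bounds. We know of no earlier lower bound that separates tuned D-FedAvg from tuned FedAvg on all graphs.

**Lower-bound techniques.** Storing the training set in the iterate is an idea from convex lower bounds such as [16]. Drori and Shamir [17] tailor hard functions to the step sizes. Client drift is analyzed in [18]. Lemma 1 adapts the entropy method for random walks [19] and the standard comparison of separation with total variation [20].

## III. Problem Formulation

*a) Notations.* We write $[m]=\{1,\dots,m\}$ and $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ and all asymptotic symbols hide only absolute constants, except where $S$ is declared fixed.

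*b) Fundamental problem.* Client $i$ holds $S$ samples from a distribution $\mathcal D_i$. All $N=mS$ samples are independent. The population risk is
$$F(w)=\frac1m\sum_{i\in[m]}\mathbb E_{z\sim\mathcal D_i}f_i(w,z).$$
All models start at $0$. Training has $T$ rounds of $K$ steps, numbered $\tau=1,\dots,KT$. At step $\tau$, each active client $i$ independently draws one of its $S$ samples $z$ uniformly. It then updates its model by $w\leftarrow w-\eta_\tau\nabla f_i(w,z)$.

*c) Centralized FL.* In round $t$, FedAvg activates a fresh uniformly random set of $n$ clients. They start from $w^{t-1}$, and $w^t$ is the average of their final models.

*d) Decentralized FL.* In D-FedAvg all clients are active. After each round, client $i$ replaces its model by $\sum_j a_{ij}w_j$. The output $w^t$ is the average of the $m$ models.

**Definition 1 (Gossip matrix).** The matrix $\mathbf A=[a_{ij}]$ is symmetric and non-negative, with unit row sums. It satisfies $\lambda:=\|\mathbf A-\mathbf 1\mathbf 1^\top/m\|_{\rm op}<1$ and $a_{ii}\ge1/m$ for all $i$.

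The condition on $a_{ii}$ is our only addition to the definition in [1]. Metropolis weights satisfy it on every connected graph.

**Definition 2 (Schedule).** A schedule consists of $K\le N$, any $T$, and deterministic step sizes $1\ge\eta_1\ge\dots\ge\eta_{KT}>0$.

This covers constant steps, step decay, cosine decay, and the decay $\mu/\tau$ of [1].

**Definition 3 (Tuned test error).** For either algorithm, let
$$\mathcal E=\inf_{\text{schedule}}\ \sup_{\text{instance}}\ \min_{0\le t\le T}\ \mathbb E\|\nabla F(w^t)\|^2 .$$
The supremum is over all dimensions, distributions and losses satisfying Assumption 1 below. The expectation is over the data and the algorithm. We write $\mathcal E_{\rm C}(n)$ for FedAvg and $\mathcal E_{\rm D}(\mathbf A)$ for D-FedAvg.

The schedule may depend on $m$, $S$, $n$ and $\mathbf A$. The stopping round may even depend on the instance.

## IV. Test Error after Tuning

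**Assumption 1.** Every $f_i(\cdot,z)$ takes values in $[0,1]$, is $1$-Lipschitz, and has a $1$-Lipschitz gradient.

**Discussions.** Such instances meet all the assumptions of [1], with smoothness, variance, Lipschitz and loss bounds equal to one. The lower bounds therefore apply in that setting. Throughout, $S\le m$ and $m\ge m_0$ for an absolute constant $m_0$. We put
$$H_n=\min\{(N/n)^{2/3},\,N^{2/5}\}.$$
In particular, $H_m=S^{2/3}$.

### A. Test Error of CFL

**Theorem 1.** *For every $n\in[m]$,*
$$\frac{c}{H_n+\ln N}\le\mathcal E_{\rm C}(n)\le\frac{C}{H_n+\ln N}.$$
*The upper bound is attained with $K=1$ and a constant step size.*

**Remark 1 (Best participation).** A cohort is optimal in order exactly when $n=O(N^{2/5})$. Beyond that size, neither local steps nor additional rounds recover the loss. Since $\mu L\le1$, the cohort $n^\star$ of [1] has size at least $m^{2/3}$. For fixed $S$, its tuned error is $\Omega(m^{-2/9})$, against an optimum of $\Theta(m^{-2/5})$.

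### B. Test Error of DFL

**Theorem 2.** *For every gossip matrix $\mathbf A$,*
$$\frac{c}{S^{2/3}+\ln N}\le\mathcal E_{\rm D}(\mathbf A)\le\frac{C}{\ln N}.$$
*The matrix $\mathbf A=\mathbf 1\mathbf 1^\top/m$ attains the lower bound up to a constant. The lower bound also holds when $\|\nabla F\|^2$ is averaged over the $m$ local models.*

**Remark 2 (Best topology).** The complete graph is optimal in order. When $S\le(\ln m)^{3/2}$, however, all topologies have the same error $\Theta(1/\ln m)$. Thus tuning avoids the performance collapse that [1] predicts for rings and grids, but no topology achieves a polynomial rate in $m$.

### C. Comparisons between CFL and DFL

The two theorems give, for all $\mathbf A$ and $n$,
$$\mathcal E_{\rm D}(\mathbf A)\ \ge\ c\,\mathcal E_{\rm C}(m)\ \ge\ c^2\,\mathcal E_{\rm C}(n).$$
This proves the ranking proposed in [1], up to constants, for tuned worst-case test error. The best cohort beats the best topology by a factor of order $N^{2/5}/(S^{2/3}+\ln N)$, which is always $\Omega(m^{2/15})$. For fixed $S$, reaching error $\varepsilon$ takes $\Theta(\varepsilon^{-5/2})$ clients in CFL and $\exp(\Theta(1/\varepsilon))$ clients in DFL.

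**Remark 3 (Scope).** The hard instance has heterogeneous clients and very high dimension, and it depends on the schedule and the graph. The theorems do not rank the algorithms on each individual instance. They do not cover adaptive step sizes or gradient tracking. For $S\gg(\ln m)^{3/2}$, we leave open the exact order on a given sparse graph.

## V. Conclusion

We determined the tuned worst-case test error of FedAvg for every cohort size, and that of D-FedAvg on its best topology. The advantage of partial participation survives tuning. When clients hold few samples, it is exponential in the number of clients required, and no choice of undirected graph removes it.

## VI. Proofs of Key Lemmas

### A. A Dichotomy for Gossip Matrices

**Lemma 1 (Mixing or disagreement).** *There are an integer $R\ge1$, a set $\mathcal V\subseteq[m]$ with $|\mathcal V|\ge0.9m$, and vectors $\phi_i\in\mathbb R^m$ with $\|\phi_i\|\le1$ and $\sum_i\phi_i=0$, with the following properties. Here $c_0=10^{-5}$ and $\rho=\min\{1,(\ln m)/R\}$.*

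*(a) $(\mathbf A^r)_{ij}\ge1/(2m^3)$ for all $i,j\in\mathcal V$ and $r\ge R$.*

*(b) $\Gamma(r):=\frac1m\sum_{i,j}(\mathbf A^r)_{ij}\langle\phi_i,\phi_j\rangle\ge c_0-r\rho$ for all $r\ge0$.*

*Proof.* Let $\mathbf P_r=(\mathbf A^r+\mathbf A^{r+1})/2$. Let $d_i(r)$ be the total variation distance from row $i$ of $\mathbf P_r$ to the uniform distribution. It is non-increasing in $r$ and tends to $0$. Let $r_*$ be the least $r\ge0$ with $\frac1m\sum_id_i(r)\le1/80$. Set
$$\mathcal V=\{i:d_i(r_*)\le1/8\},\qquad R=2r_*+2 .$$
Markov's inequality gives $|\mathcal V|\ge0.9m$.

For $i,j\in\mathcal V$ and $a,b\ge r_*$, symmetry and Cauchy–Schwarz give
$$(\mathbf P_a\mathbf P_b)_{ij}\ge\frac1m\Big(\sum_l\min\{(\mathbf P_a)_{il},(\mathbf P_b)_{jl}\}\Big)^2\ge\frac{(3/4)^2}{m}.$$
Since $a_{ii}\ge1/m$, we have $\mathbf A^{a+1}\ge\mathbf P_a/m$ entrywise. Hence $\mathbf A^{a+b+2}\ge\mathbf P_a\mathbf P_b/m^2$, which proves (a).

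For (b), we construct non-negative unit vectors $\psi_i$ such that
$$\frac1m\sum_{i,j}a_{ij}\|\psi_i-\psi_j\|^2\le\frac{4\ln m}{R},\qquad \frac1{m^2}\sum_{i,j}\|\psi_i-\psi_j\|^2\ge\frac1{80^2}.\tag{1}$$
If $r_*=0$, the standard basis vectors work.

Suppose $r_*\ge1$. Let $\mathbf A^r_i$ be row $i$ of $\mathbf A^r$, and let $\mathrm{Ent}_r\in[0,\ln m]$ be the average entropy of these rows. Some $r<r_*$ has $\mathrm{Ent}_{r+1}-\mathrm{Ent}_r\le(\ln m)/r_*$. Because $\mathbf A^{r+1}_i=\sum_ja_{ij}\mathbf A^r_j$,
$$\frac1m\sum_{i,j}a_{ij}\,\mathrm{KL}(\mathbf A^r_j\,\|\,\mathbf A^{r+1}_i)=\mathrm{Ent}_{r+1}-\mathrm{Ent}_r .$$
Let $\psi_i$ be the entrywise square root of row $i$ of $\mathbf P_r$. For distributions $P,Q$, the quantity $\|\sqrt P-\sqrt Q\|^2$ is jointly convex and at most $\mathrm{KL}(P\|Q)$. Therefore
$$\|\psi_i-\psi_j\|^2\le\tfrac12\mathrm{KL}(\mathbf A^r_j\|\mathbf A^{r+1}_i)+\tfrac12\mathrm{KL}(\mathbf A^r_i\|\mathbf A^{r+1}_j).$$
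Symmetry of $\mathbf A$ and $R\le4r_*$ give the first part of (1).

The rows of $\mathbf P_r$ average to the uniform distribution, and $\mathrm{TV}(P,Q)\le\|\sqrt P-\sqrt Q\|$. Thus
$$\frac1{80}<\frac1m\sum_id_i(r)\le\frac1{m^2}\sum_{i,j}\|\psi_i-\psi_j\|,$$
which gives the second part of (1).

Put $\phi_i=\frac12(\psi_i-\frac1m\sum_j\psi_j)$. Then $\Gamma(0)-\Gamma(1)$ and $\Gamma(0)$ equal one eighth of the two left-hand sides in (1), respectively. Using also $\|\psi_i-\psi_j\|^2\le2$, we get $\Gamma(0)-\Gamma(1)\le\rho$ and $\Gamma(0)\ge c_0$. Finally, $1-x^r\le r(1-x)$ on $[-1,1]$ for every integer $r\ge0$. The spectral theorem then gives $\Gamma(0)-\Gamma(r)\le r\rho$. ∎

For FedAvg we instead take $\mathcal V=[m]$, $R=\rho=1$ and $\phi_i=e_i-\mathbf 1/m$. We set $\Gamma(0)=1-1/m$ and $\Gamma(r)=0$ for $r\ge1$, so (b) holds. The counterpart of (a) is that a client's increment enters all later rounds with weight $1/n\ge1/(2m^3)$. For D-FedAvg we put $n=m$. From now on we treat both algorithms together.

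### B. The Hard Instance

Call a function *regular* if its absolute value, its gradient norm and the Lipschitz constant of its gradient are bounded by an absolute constant. Fix a schedule with $\eta_1\le1/2$. We build regular losses
$$\ell_i(w,z)=\ell_i^{\rm hot}(o,p,q)+\ell^{\rm ramp}(s)+\ell_i^{\rm mem}(s,x,y,v;z),$$
where $w=(o,p,q,s,x,y,v)$. Every $\mathcal D_i$ is uniform on $\mathcal Z=[N^3]$. In this section, $F$ is the population risk of these losses. Set
$$H=10^7(H_n+\ln N),\qquad J=\Big\lceil\frac{N}{n\sqrt H}\Big\rceil,\qquad h_*=\frac{H}{J+R}.$$
We take $m_0$ large enough that $H\le N$.

Call $u_\tau=\sum_{\sigma\le\tau}\eta_\sigma$ the *time* after step $\tau$. The *length* of a round is the sum of its step sizes. A round is *hot* if its length exceeds $h_*$. By monotonicity, the hot rounds are $1,\dots,t_1$ for some $t_1\ge0$. Put $\tau_1=t_1K$. We extend the schedule indefinitely with the constant step $\min\{\eta_{KT},h_*/K\}$, which adds no hot round.

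The three terms of $\ell_i$ keep $\nabla F$ large in three periods: the hot rounds, the next $5H$ units of time, and all later times.

We will use the weights $\omega_{\sigma,\tau}=\eta_\sigma\prod_{\sigma<\nu\le\tau}(1-\eta_\nu)$. They satisfy
$$\sum_{\sigma\le\tau}\omega_{\sigma,\tau}=1-\prod_{\nu\le\tau}(1-\eta_\nu),\qquad M_\tau:=\sum_{\sigma\le\tau}\omega_{\sigma,\tau}(u_\tau-u_\sigma)\le1.\tag{2}$$
The first sum telescopes. The second bound follows by induction from $M_\tau\le(1-\eta_\tau)(M_{\tau-1}+\eta_\tau)$.

**Lemma 2 (Hot rounds).** *There are regular $\ell_i^{\rm hot}$ such that $\mathbb E\|\nabla F(w^t)\|^2\ge c/H$ for all $t\le t_1$.*

*Proof.* Let $\kappa=c_0/8$ if $n\ge N^{2/5}$, and $\kappa=0$ otherwise. For $o,q\in\mathbb R$ and $p\in\mathbb R^m$, define
$$\ell_i^{\rm hot}=\tfrac12(o-1)^2+\tfrac12\|p-\phi_i\|^2+\tfrac12q^2-\kappa q\langle p,\phi_i\rangle .$$
A local step performs
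$$p\leftarrow(1-\eta)p+\eta(1+\kappa q)\phi_i,\qquad q\leftarrow(1-\eta)q+\eta\kappa\langle p,\phi_i\rangle .$$
Local steps and averaging preserve the set $\{0\le o\le1,\ \|p\|\le2,\ |q|\le1\}$. We multiply $\ell_i^{\rm hot}$ by a smooth radial cutoff that equals $1$ near this set. This makes it regular without changing the run.

Along the run, $\partial_oF=o-1$, $\nabla_pF=p$ and $\partial_qF=q$, because $\sum_i\phi_i=0$. Let $E=tK$. If $u_E\le3$, then $|o^t-1|=\prod_{\tau\le E}(1-\eta_\tau)\ge4^{-3}$, and we are done. So assume $u_E>3$.

*Case 1: $n\ge N^{2/5}$.* This case includes D-FedAvg. Here $H_n=(N/n)^{2/3}$, so
$$\frac{\rho}{h_*}\le\frac{N}{nH^{3/2}}+\frac{1+\ln m}{H}\le3\cdot10^{-7}.\tag{3}$$
Let $p^\circ$ be the process $p$ run with $\kappa=0$. By induction, $\|p-p^\circ\|\le\kappa$.

Let $r_{\sigma\tau}$ be the number of communications between steps $\sigma$ and $\tau$. Just before step $\tau$, the expected average of $\langle p^\circ,\phi_i\rangle$ over the active clients is
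$$\sum_{\sigma<\tau}\omega_{\sigma,\tau-1}\Gamma(r_{\sigma\tau}).$$
For D-FedAvg this follows by unrolling the linear recursion. For FedAvg, the terms from earlier rounds have mean zero because the cohort is fresh.

Communication preserves the average of $q$, so
$$\mathbb E\,q^t\ge\kappa\Big(\sum_{\sigma<\tau\le E}\omega_{\tau,E}\,\omega_{\sigma,\tau-1}\,\Gamma(r_{\sigma\tau})-\kappa\Big).$$
By (2), the total weight in this double sum is
$$1-\Big(1+\sum_{\tau\le E}\frac{\eta_\tau}{1-\eta_\tau}\Big)\prod_{\tau\le E}(1-\eta_\tau)\ \ge\ 1-(1+2u_E)e^{-u_E}\ \ge\ \frac12 .$$
All rounds up to $t$ are hot, so
$$h_*r_{\sigma\tau}\le u_E-u_\sigma=(u_E-u_\tau)+\eta_\tau+(u_{\tau-1}-u_\sigma).$$
By (2), the weighted sum of $r_{\sigma\tau}$ is therefore at most $3/h_*$. Lemma 1(b) and (3) now give
$$\mathbb E\,q^t\ge\kappa\,(c_0/2-3\rho/h_*-\kappa)\ge\kappa c_0/4 .$$
Jensen's inequality finishes this case.

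*Case 2: $n<N^{2/5}$.* The algorithm is FedAvg, and $n\le m^{4/5}\le m/2$. Let $\alpha_j$ be the product of $1-\eta_\tau$ over round $j$. Then
$$p^j=\alpha_jp^{j-1}+(1-\alpha_j)\xi_j,$$
where $\xi_j$ is the cohort average of the $\phi_i$. The $\xi_j$ are independent and centered, with $\|\xi_j\|^2=1/n-1/m\ge1/(2n)$.

In a hot round, $(1-\alpha_j)^2\ge\frac12(1-\alpha_j^2)(1-e^{-h_*})$. Telescoping gives
$$\mathbb E\|p^t\|^2\ge\frac{(1-e^{-h_*})(1-e^{-2u_E})}{4n}\ge\frac{c\min\{1,h_*\}}{n}.$$
Here $n\le H$ and $N\le H^{5/2}$, so $n/h_*\le N/H^{3/2}+2n/H\le2H$. The claim follows. ∎

**Lemma 3 (Delayed ramp).** *Let $\epsilon=H^{-1/2}$. There is a regular $\ell^{\rm ramp}$ whose gradient descent iterates $s_\tau$ are non-decreasing and satisfy $(\ell^{\rm ramp})'(s_\tau)=-\epsilon$ whenever $0\le u_\tau-u_{\tau_1}\le5H$. If $\tau_1\ge1$, then also $s_{\tau_1}-s_{\tau_1-1}\ge\epsilon\eta_{\tau_1}/2$.*

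*Proof.* Let $b=\epsilon/\prod_{\tau\le\tau_1}(1+\eta_\tau)$ and
$$\ell^{\rm ramp}(s)=-\int_0^s\max\big\{0,\min\{s'+b,\ \epsilon,\ 6\sqrt H-s'\}\big\}\,ds'.$$
The integrand is $1$-Lipschitz, lies in $[0,\epsilon]$, and has total integral at most $7$. So the function is regular.

Each step $\tau\le\tau_1$ multiplies $s+b$ by $1+\eta_\tau$. Hence $s_{\tau_1}+b=\epsilon$, and the last of these increments is $\epsilon\eta_{\tau_1}/(1+\eta_{\tau_1})$. During the next $5H$ units of time, $s$ advances at speed $\epsilon$, since it stays below $5\sqrt H+\epsilon\le6\sqrt H-\epsilon$. ∎

**Lemma 4 (Memorization).** *There are regular $\ell_i^{\rm mem}$ whose $s$-derivatives vanish at every $s_\tau$, such that $\mathbb E\,\partial_vF(w^t)\ge0.01/\sqrt H$ whenever $u_{tK}-u_{\tau_1}>5H$.*

*Proof.* Put $\delta=N^{-4}$, $\gamma_1=N^{-9}$, $\theta=N^{-17}$ and $\gamma_2=N^{-39}$. Fix a smooth, odd, non-decreasing function $\Lambda$ with $|\Lambda|\le2$. We require it to be the identity on $[-1,1]$ and constant on $[3,\infty)$. Let $g$ be smooth and non-decreasing, with $g=0$ on $(-\infty,0]$ and $g=1$ on $[\theta,\infty)$. We take $g'=O(1/\theta)$ and $|g''|=O(1/\theta^2)$.

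*Step 1: the recording term.* The vector $x$ is indexed by a set $\mathcal I$, and each index carries a label in $\mathcal Z$. Clients outside $\mathcal V$ have $\mathrm{rec}_i=0$. For the others there are two cases.

**(A)** *The first step of round $t_1+J$ has size at least $\delta$.* Let $\mathcal I=[J]\times[m]\times\mathcal Z$, and give $(j,i,z)$ the label $z$. For $j\in[J]$, consider the value $s_{(t_1+j-1)K}$, at which round $t_1+j$ begins. By Lemma 3, it is at distance at least $\epsilon\delta/2$ from all other $s_\tau$. Let $\beta_j$ be a smooth bump of radius $\epsilon\delta/4$ that equals $1$ near this value. Put
$$\mathrm{rec}_i=\sum_{j\in[J]}\beta_j(s)\,\Lambda(x_{(j,i,z)}).$$
Let $B^*$ be the set of triples $(j,i,z)$ such that client $i\in\mathcal V$ draws $z$ at the first step of round $t_1+j$. Its size $k$ is deterministic: $nJ$ for FedAvg and $|\mathcal V|J$ for D-FedAvg.

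**(B)** *That step has size less than $\delta$.* Let $\mathcal I=\mathcal Z$, with each index its own label. Put $\mathrm{rec}_i=\Lambda(x_z)$ and $k=|\mathcal V|S$. Let $B^*$ be the set of samples held by the clients in $\mathcal V$, so $|B^*|\le k$.

*Step 2: the loss.* The vector $y$ has one coordinate for each $k$-element set $B\subseteq\mathcal I$. Write $z\sim B$ if some element of $B$ has label $z$. Define
$$\Pi_B(x)=\prod_{a\in B}g(x_a)\prod_{a\notin B}(1-g(x_a)),\qquad \|y\|_z^2=\sum_{B:\,z\sim B}y_B^2,$$
and
$$\ell_i^{\rm mem}=-\gamma_1\mathrm{rec}_i-\gamma_2\sum_B\Pi_B(x)\Lambda(y_B)-\tfrac12\Lambda(\|y\|^2)+\tfrac12\Lambda(v^2)-\tfrac12\Lambda(v)\Lambda(\|y\|_z^2).$$
This loss does not depend on the random set $B^*$.

We check regularity term by term. The bumps have disjoint supports, and their first two derivatives are $O(H/\delta^2)=O(1/\gamma_1)$. Next,
$$\sum_B\Pi_B\le1,\qquad\sum_B|\partial_a\Pi_B|=O(\theta^{-1}),\qquad\sum_B|\partial_a\partial_{a'}\Pi_B|=O(\theta^{-2}).$$
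Since $|\mathcal I|\le N^5$, the sum over $B$ has gradient and Hessian of norm $O(|\mathcal I|\theta^{-2})=O(1/\gamma_2)$. The remaining terms are regular because $\Lambda'$ has compact support.

Every $\beta_j'$ vanishes at every $s_\tau$. So the $s$-derivative vanishes there, and all clients follow the trajectory $s_\tau$ of Lemma 3.

*Step 3: invariants.* Throughout the run:

- $x,y\ge0$, and local steps never decrease their coordinates;
- $x_a=0$ for $a\notin B^*$, and $y_B=0$ for $B\ne B^*$;
- $v\in[0,1]$.

Averaging preserves the sign, support and range conditions. Consider a local step. Any $k$-element set $B\neq B^*$ has an element outside $B^*$. Hence $\Pi_B(x)=0$ and $y_B$ stays zero. Only $B^*$ then contributes to the $x$-derivative of the sum over $B$. This contribution pushes $x_a$ upward for $a\in B^*$, and it vanishes for $a\notin B^*$ because $g'(0)=0$. The recording term only raises coordinates in $B^*$. All forces on $y_{B^*}$ are non-negative. Finally,
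$$v\leftarrow(1-\eta)v+\tfrac\eta2\Lambda(\|y\|_z^2),\tag{4}$$
which keeps $v$ in $[0,1]$.

*Step 4: the record reaches $\mathcal V$.* We define a recording window and an event $G$. On $G$, each $a\in B^*$ will be recorded within the window by steps of total size at least $\delta$.

In case (A), the window consists of rounds $t_1+1,\dots,t_1+J$, and $G$ is the sure event.

In case (B), every round after $t_1+J$ has length below $K\delta\le N^{-3}$. The window starts after round $t_1+J$ and ends with the first round that brings its total length to at least $1$. For a fixed position in a client's dataset, let $X$ be the total size of the steps in the window that draw it. Then $X$ is a sum of independent variables in $[0,N^{-3}]$, one per round, and $\mathbb EX\ge1/N$. Chebyshev's inequality gives
$$\Pr(X<\mathbb EX/2)\le4N^{-3}/\mathbb EX\le4N^{-2}.$$
Let $G$ be the event that all samples are distinct and all positions have $X\ge1/(2N)$. Then $\Pr(G)\ge1-5/N\ge1/2$, and $|B^*|=k$ on $G$.

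Let $\tilde x$ start at zero and undergo the same averaging as $x$. Its only increments are $\gamma_1\eta_\tau$, added to the recorded coordinate at each recording step in the window. Then $\tilde x\le2\gamma_1\le1$. At such a step, the true coordinate either is already at least $1$ or gains at least $\gamma_1\eta_\tau$. Hence $x\ge\tilde x$.

Let $t_2$ be the round that comes $R$ rounds after the last round of the window. By Lemma 1(a), on $G$, every active client in $\mathcal V$ has
$$x_a\ge\gamma_1\delta/(2m^3)\ge\theta\quad\text{for all }a\in B^*$$
at every step after round $t_2$. So $\Pi_{B^*}(x)=1$ at these steps. No round after $t_1$ is hot, and therefore
$$u_{t_2K}-u_{\tau_1}\le(J+R)h_*+2=H+2 .$$

*Step 5: amplification.* Start a scalar process $\tilde y_i=0$ after round $t_2$. It undergoes the algorithm's averaging and the local update
$$\tilde y_i\leftarrow(1+\eta)\tilde y_i+\eta\gamma_2\mathbf 1[i\in\mathcal V].$$
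Put $Y_\tau=\gamma_2\big(\prod_{t_2K<\sigma\le\tau}(1+\eta_\sigma)-1\big)$. Then $0\le\tilde y_i\le Y_\tau$, and the average of $\tilde y_i$ over the active clients is at least $0.9Y_\tau$.

Let $\tau_3$ be the first step with $Y_{\tau_3}\ge1/2$. Then $Y_{\tau_3}\le1$. Since $1+\eta\ge2^\eta$, reaching this step takes time at most $39\log_2N+1\le H$. After $\tau_3$, let $\tilde y$ undergo averaging only.

On $G$ we have $y_{B^*}\ge\tilde y_i$ at every active client. Indeed, at a local step, either $y_{B^*}\ge1$ already or it grows at least by the displayed rule. The process $\tilde y$ is deterministic, and for FedAvg it is common to all active clients. After $\tau_3$, the average of $\tilde y_i\mathbf 1[i\in\mathcal V]$ is at least $0.8Y_{\tau_3}\ge0.4$. So the average of $\tilde y_i^2\mathbf 1[i\in\mathcal V]$ is at least $0.16$.

*Step 6: training samples are recognized, but fresh ones are not.* Let an active client $i\in\mathcal V$ draw $z$ at a step after $\tau_3$. Then
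$$\Lambda(\|y\|_z^2)\ge\tilde y_i^2\,\mathbf 1[G\text{ and }z\sim B^*].$$
In case (B), this event has probability at least $1/2$. In case (A), the drawn position had an independent chance $n/N$ of being recorded in each of the $J$ rounds. The probability is then at least
$$1-(1-n/N)^J\ge1-e^{-1/\sqrt H}\ge1/(2\sqrt H).$$
In both cases, the expected average of the target $\frac12\Lambda(\|y\|_z^2)$ in (4) is at least $0.04/\sqrt H$.

If $u_{tK}-u_{\tau_1}>5H$, then at least one unit of time has passed since $\tau_3$. Hence $\mathbb E\,v^t\ge0.02/\sqrt H$. On the other hand, $\|y\|_z=0$ unless $z$ is a training sample. A fresh sample equals a training sample with probability at most $N^{-2}$. Therefore
$$\mathbb E\,\partial_vF(w^t)\ge\mathbb E\,v^t-N^{-2}\ge0.01/\sqrt H .\qquad∎$$

## Appendix: Proofs of the Theorems

### A. Lower Bounds

Consider the losses $\ell_i$ of Section VI and any round $t$. If $t\le t_1$, Lemma 2 applies. If $0\le u_{tK}-u_{\tau_1}\le5H$, Lemmas 3 and 4 give $|\partial_sF(w^t)|=H^{-1/2}$. In all later rounds, Lemma 4 and Jensen's inequality apply. Thus $\mathbb E\|\nabla F(w^t)\|^2\ge c/H$ for every $t$.

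Let $C_*\ge1$ be the regularity constant of the $\ell_i$. It does not depend on the schedule. Given any schedule $(\eta_\tau)$, build $\ell_i$ for the steps $\eta_\tau/(2C_*)\le1/2$, and set
$$f_i=\frac12+\frac{\ell_i}{2C_*}.$$
These losses satisfy Assumption 1. Running them with steps $\eta_\tau$ produces the iterates analyzed above, with gradients divided by $2C_*$. This proves both lower bounds, since $H_m=S^{2/3}$.

For the local models of D-FedAvg, the coordinates $o$ and $s$ are common to all clients. The relations $\partial_qF=q$ and $\partial_vF\ge v-N^{-2}$ hold at every local model. Our estimates concern the client averages of $q$ and $v$, so Jensen's inequality gives the same lower bound. ∎

### B. The Bound $7/H_n$ for FedAvg

Take $K=1$, $\eta=\min\{1,n/H_n\}$ and $T=\lceil H_n/\eta\rceil$. Condition on the first $t$ rounds, including the values of the at most $nt$ samples used in them. The unused samples remain independent with their original distributions.

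Let $\bar g$ be the conditional mean of the next averaged gradient. Only used samples contribute bias, so $\|\bar g-\nabla F(w^t)\|\le2nt/N$. The clients' gradients are conditionally independent and have norm at most $1$. The cohort is sampled without replacement, so the conditional variance is at most $1/n$. Smoothness and $\eta\le1$ give, conditionally,
$$\mathbb EF(w^{t+1})\le F(w^t)-\frac\eta2\|\nabla F(w^t)\|^2+\frac\eta2\|\bar g-\nabla F(w^t)\|^2+\frac{\eta^2}{2n}.$$
Summing over $t<T$ and using $0\le F\le1$,
$$\min_{t<T}\mathbb E\|\nabla F(w^t)\|^2\le\frac2{\eta T}+\frac\eta n+\Big(\frac{2n(T-1)}N\Big)^2\le\frac7{H_n}.$$
The last step uses $n(T-1)\le\max\{nH_n,H_n^2\}\le N/\sqrt{H_n}$. ∎

### C. The Bound $C/\ln N$ for Both Algorithms

Put $\lambda=0$ for FedAvg. Take $K=1$, $\eta=(1-\lambda)/N$, $W=\frac14\ln N\ge1$ and $T=\lceil W/\eta\rceil$. Let $\hat w^t$ be gradient descent on $F$ from $0$ with step $\eta$. By the descent inequality, some $t<T$ has $\|\nabla F(\hat w^t)\|^2\le2/W$.

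Let $\zeta_j$ be the averaged stochastic gradient of round $j+1$, evaluated at the deterministic point $\hat w^j$, minus $\nabla F(\hat w^j)$. It is a sum of two terms. The first is sampling noise. Given the data, these noise terms are centered and independent over $j$, with second moments at most $1$. The second is the error of the empirical gradient at $\hat w^j$, whose $L^2$ norm is at most $N^{-1/2}$. So, for $t<T$,
$$\Big\|\eta\sum_{j<t}\zeta_j\Big\|_{L^2}\le\sqrt{\eta W}+\frac W{\sqrt N}.$$

In D-FedAvg, the root-mean-square distance $D_t$ of the local models from $w^t$ satisfies $D_{t+1}\le\lambda(D_t+\eta)$. Hence $D_t\le1/N$. In FedAvg this distance is zero. By smoothness, $\Delta_t=\|w^t-\hat w^t\|_{L^2}$ satisfies
$$\Delta_t\le\eta\sum_{j<t}\Delta_j+\frac{3W}{\sqrt N}.$$
Grönwall's inequality gives $\Delta_t\le3We^W/\sqrt N=3WN^{-1/4}$. Consequently,
$$\min_{t<T}\mathbb E\|\nabla F(w^t)\|^2\le\frac4W+\frac{18W^2}{\sqrt N}\le\frac C{\ln N}.$$

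This is the upper bound of Theorem 2. Taking the better of the schedules in parts B and C proves the upper bound of Theorem 1. D-FedAvg with $\mathbf A=\mathbf 1\mathbf 1^\top/m$ is FedAvg with $n=m$, so it attains the lower bound of Theorem 2. ∎
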